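# Token-Level Advertising When the User Talks Back

Claude

*Autonomous unpublished manuscript*

## Abstract

The Latent Advertiser Mixture Auction (LAMA) sells influence over generated text using only each advertiser's own continuation values. Its welfare guarantee requires the platform to write every token. We ask what these values can achieve when a user writes part of the text. One binary reply already makes optimal welfare exponentially hard to approximate, so we compete with the best-timed sale of the conversation.

We propose the Ledger Share Auction, which sells when the leader's share of total value passes a random threshold. With $n$ advertisers, it is $(1+\ln n)$-competitive for every horizon, reward scale and correlation structure. This is asymptotically optimal among mechanisms built on per-advertiser statistics. With scalar bids, a truthful version keeps a logarithmic ratio. When entire reward functions are private, as in LAMA, the optimal truthful ratio in this class is $\Theta(\min\{n,H\})$ for $H$ replies, and tends to exactly $n$ in long conversations.

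## 1 Introduction

> *"Ripeness is all."*
> — William Shakespeare, *King Lear*

A conversation has two authors. A traveler asks for holiday ideas, reads the answer, and only then mentions a small budget or a fear of flying. Each reply changes which advertiser should be shown. Each unsponsored answer also uses up a chance to introduce that advertiser naturally.

Liu, Zhang, Yu, Ye and Qi [1] solve the case of a single author. In their auction, LAMA, advertisers report continuation values along the generated text, and the platform records them in a ledger. It decodes from a mixture of the advertisers' policies and allocates by the resulting posterior. LAMA is truthful and loses at most $\beta\ln n$ in welfare, where $\beta$ is the price of deviating from the organic model. Notably, each advertiser's values are computed without reference to the others.

User replies break this argument. Suppose the user names one of $n$ products uniformly at random, and only that product's advertiser has any value. Every advertiser's policy gives the reply the same likelihood. The posterior therefore stays uniform, and LAMA earns $1/n$ of the available welfare. Waiting until the end fixes this example, but loses every opportunity that required an earlier mention. The value of waiting depends on how advertisers are correlated, which separate ledgers do not record.

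In this paper, we ask: **can a platform tell from the ledgers when to sell, and can it do so truthfully?** Our starting point is that the Bellman recursion makes every ledger a nonnegative supermartingale along the organic conversation. Total value cannot grow in expectation, so waiting helps only by concentrating that value on one advertiser.

We make three contributions.

1. **A rule for when to sell.** The Ledger Share Auction earns a $1/(1+\ln n)$ fraction of the best-timed sale.
2. **Truthful implementation.** For additive bid offsets and per-click bids, we obtain exact truthfulness in expectation. Payments need only the realized conversation.
3. **Matching limits.** We determine the optimal ratio among *marginal* mechanisms, which may use any statistic of each advertiser's future taken separately.

| Private information | Optimal ratio, $H$ replies | As $H\to\infty$ |
|---|---|---|
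| None, or an additive offset | $\Theta(\min\{H,\log n\})$ | $(1+o(1))\ln n$ |
| A value per click | $\Theta(\min\{H,\log n\})$ | $\Theta(\log n)$ |
| The entire reward function | $\Theta(\min\{H,n\})$ | exactly $n$ |

## 2 Model

**Conversations.** A conversation is a finite tree whose root is the query $q$. At a *platform state*, the platform chooses a token, and the organic policy is $\pi_{\rm ref}$. At a *user state*, a reply is drawn from a law $\nu(\cdot\mid s)$, which may depend on the whole history. Both laws have full support. Every path contains at most $H$ user states. The setting of [1] is $H=0$, and our theorems take $H\ge1$.

Write $P_0$ and $\mathbb E_0$ for the law and expectation of the organic path $(s_t)$.

**Advertisers and welfare.** Each of $n\ge2$ advertisers has a reward $r_i(\ell)\ge0$ for winning when the conversation ends at leaf $\ell$. At most one advertiser wins. On a profile $r$, a mechanism induces a law $x$ on leaves and a probability $\alpha_{i\ell}(r)$ of ending at $\ell$ with winner $i$. Mechanisms are assumed measurable. As in [1], welfare is

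$$
\mathrm{SW}=\sum_{i,\ell}\alpha_{i\ell}\,r_i(\ell)-\beta\,\mathrm{KL}(x\|P_0),\qquad \beta>0.
$$

Its maximum over all policies and allocations is $\mathrm{OPT}$.

**The ledger.** Set $V_i(\ell)=r_i(\ell)$ at leaves, and

$$
V_i(s)=\begin{cases}
\beta\ln\sum_a\pi_{\rm ref}(a\mid s)\,e^{V_i([s,a])/\beta}&\text{at platform states},\\
\sum_a\nu(a\mid s)\,V_i([s,a])&\text{at user states}.
\end{cases}
$$

To *sell to $i$ at $s$* is to declare $i$ the winner and generate all later tokens from $\pi_i^*(a\mid s)\propto\pi_{\rm ref}(a\mid s)e^{V_i([s,a])/\beta}$. This yields continuation welfare $V_i(s)$. Let

$$
M(s)=\max_iV_i(s),\qquad S(s)=\sum_iV_i(s).
$$

**Benchmark.** With replies, $\mathrm{OPT}$ is out of reach even without incentive constraints, because text written before a reply may have to suit several possible winners.

**Proposition 1 (One reply).** *For every $\beta\in(0,1]$, there is a conversation with two advertisers and one binary reply with the following property. If a randomized protocol exchanges at most $m$ bits with the advertisers and earns $\mathrm{OPT}/\gamma$ for all rewards in $\{0,1\}$, then $\gamma\,(m+1/\beta)=\Omega(e^{1/(8\beta)})$.*

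We therefore compare with a platform that knows all rewards and stays organic until it sells. The *best-timed sale* has value

$$
\mathrm{TS}=\max_\tau\ \mathbb E_0\,M(s_\tau),
$$

where $\tau$ ranges over stopping times. Quantities evaluated at $\tau=\infty$ are zero.

This benchmark extends LAMA's guarantee. When $H=0$, we have $\mathrm{OPT}=\beta\ln\mathbb E_0\max_ie^{r_i/\beta}\le M(q)+\beta\ln n$, so $\mathrm{OPT}-\beta\ln n\le\mathrm{TS}\le\mathrm{OPT}$.

A mechanism is *$\gamma$-competitive* if $\mathrm{SW}\ge\mathrm{TS}/\gamma-c_0$ on all profiles, for some $c_0$ independent of the rewards.

**Information.** A *relabeling below $u$* permutes one advertiser's rewards by an automorphism of the subtree at $u$ that preserves state types and probabilities.

**Definition 1 (Marginal mechanism).** *A mechanism is marginal if a relabeling below any state $u$, for any advertiser, leaves $\alpha_{i\ell}$ unchanged for all $i$ and all leaves $\ell$ outside that subtree.*

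A relabeling changes soft values only strictly below $u$. Every mechanism that uses only LAMA's child-value reports is therefore marginal. So is one that also receives each advertiser's distribution of future values or its option prices. The definition excludes comparing advertisers on hypothetical continuations, for example through joint rollouts with a simulated user.

**Truthfulness.** Utilities are quasi-linear. A mechanism is *truthful* if, whatever the other types, no advertiser gains in expectation by acting as another type. The Markov dominant-strategy incentive compatibility (Markov DSIC) of [1] implies this.

## 3 Ledger Share Auction

**The leader's share.** The *leader* at $s$ is the lowest-indexed maximizer of $V_i(s)$. Its share is $\sigma(s)=M(s)/S(s)\in[1/n,1]$, with $\sigma(s)=1$ if $S(s)=0$.

**Closing rule.** Before the conversation, draw $\theta\in[1/n,1]$ with

$$
\Pr(\theta\le z)=\frac{1+\ln(nz)}{1+\ln n},\qquad 1/n\le z\le1. \tag{1}
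$$

The Ledger Share Auction (LSA) generates organically until $\sigma(s)\ge\theta$. It then closes and sells to the leader. If this never happens, it shows no ad.

**Theorem 1 (Efficiency).** *For every conversation, every $\beta$ and every profile, LSA satisfies*

$$
\mathrm{SW}\ge\frac{\mathrm{TS}}{1+\ln n}.
$$

*Proof sketch.* Whenever the benchmark sells at a share of at least $\theta$, LSA has closed by then and collected at least $\theta S$. Collecting early costs nothing in expectation, because $S$ is a supermartingale. Distribution (1) balances all shares at which the benchmark might sell. Full proofs of all results are in the appendix. ∎

## 4 Truthful Implementation

### 4.1 Scalar Bids

In the implementation of [1], the platform computes reports on the advertisers' behalf. Accordingly, suppose

$$
r_i=r_i^0+b_ic_i,
$$

where $r_i^0(\ell)\ge0$ and $c_i(\ell)\in[0,1]$ are public, and the private bid $b_i\ge0$ is submitted once. Taking $c_i\equiv1$ gives additive offsets like those tested in [1]. Taking $r_i^0\equiv0$ gives per-click bids. In either case we call $c_i$ *clicks*. Relabelings act on the pair $(r_i^0,c_i)$.

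A higher bid makes an advertiser win earlier and on more paths. However, winning earlier can produce fewer clicks, because the optimal policy may switch to a cheaper, less effective mention.

To repair this, let $C_i(s;b)$ be the expected clicks from selling to $i$ at $s$ with bid $b$, and define the Snell envelope

$$
D_i(s;b)=\max_\tau\ \mathbb E_0[\,C_i(s_\tau;b)\mid s\,].
$$

Here $\tau$ stops at or after $s$, and the first state with $C_i=D_i$ attains the maximum. Both functions depend only on advertiser $i$.

### 4.2 Serving-time Procedure

**Algorithm 1.** Fix $\eta\in(0,1)$ and let $\mu=\eta/n$.

1. **Resample.** Independently with probability $\mu$, replace each bid $b_i$ by $z_ib_i$, with $z_i$ uniform on $(0,1)$. Steps 2 and 3 use these effective bids.
2. **Close.** Run the closing rule of LSA. Suppose it stops at $s$ with leader $i$.
3. **Serve.** If $c_i\equiv1$, sell to $i$. Otherwise:
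   - with probability $1/2$, sell to $i$ now;
   - with probability $(1-C_i/D_i)/2$, taken as zero if $D_i=0$, continue organically and sell to $i$ at the first state where $C_i=D_i$;
   - with the remaining probability, finish organically with no ad.
4. **Settle.** The winner pays $r_i^0(\ell)+p_ic_i(\ell)$. Here $p_i=b_i$ if its bid was kept, and $p_i=b_i(2-1/\mu+\ln z_i)$ otherwise. Others pay nothing.

**Theorem 2 (Truthful LSA).** *Algorithm 1 is marginal and truthful. A truthful advertiser has nonnegative utility in every outcome and makes a nonnegative expected payment. Moreover,*

$$
\mathrm{SW}\ge\frac{(1-\eta)\,\mathrm{TS}}{2(1+\ln n)}.
$$

*For additive offsets, the factor $2$ is absent.*

As in LAMA, a realized payment may be negative.

## 5 Limits of Marginal Mechanisms

Both lower bounds allow arbitrary token policies. They also allow the mechanism to be tailored to the conversation tree and the user's law.

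**Theorem 3 (Optimality of LSA).** *Suppose every conversation with at most $H$ replies admits a $\gamma$-competitive marginal mechanism, truthful or not. Then $\gamma\ge\frac14\min\{H,\log_2n\}$. If $H\ge\sqrt n$, then*

$$
\gamma\ge\ln n-\ln\ln n-O(1).
$$

*The same holds when types are restricted to offsets or per-click bids.*

We now return to the type space of [1].

**Theorem 4 (Private reward functions).** *Let every $r_i\ge0$ be a possible type. If every conversation with at most $H$ replies admits a truthful $\gamma$-competitive marginal mechanism, then*

$$
\gamma\ge\frac{nH}{n+H}.
$$

*Conversely, a Markov DSIC, individually rational marginal mechanism attains $\gamma=\min\{n,H+1\}$.*

The ratio $n$ is attained by a second-price auction at the query. In long conversations, therefore, no truthful extension of LAMA that keeps its reports has a better worst case than selling before the user replies.

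*Proof sketch.* In every turn, give each advertiser a rare reply that calls for an immediate pitch. The benchmark collects almost all $nH$ of these opportunities. Truthfulness bounds the probability of serving each one by two terms.

The first is what the advertiser would receive if all its rivals wanted the same reply. These terms total at most one per turn. The second is unaffected by the advertiser's own earlier opportunities. These terms total at most one per advertiser, since a single type could claim them all along one path. The mechanism thus collects at most $H+n$. ∎

## 6 Related Work

Dütting et al. [2] and Soumalias et al. [3] design auctions over a generated response. Our closest predecessor is LAMA [1], from which we take the objective, the soft values and the ledger. Banchio, Mehta and Perlroth [4] identify the timing problem in conversational advertising and study equilibria of standard auctions. The dynamic pivot mechanism [5] is efficient but requires solving the joint planning problem. We study worst-case timing from separately computed values.

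Randomized thresholds with logarithmic guarantees are classical in online search [6], where the guarantee depends on a known price range. The ledger lets us replace that range by $n$. Stopping on a share also resembles sequential multihypothesis testing [7]. Our payments implement Myerson's formula [8] through the bid resampling of Babaioff, Kleinberg and Slivkins [9]. Click thinning is used for truthfulness in a different model of LLM advertising in [10].

Unobserved counterfactuals also limit truthful bandit auctions [11], though there randomization removes the obstacle in the stochastic case [9]. Theorem 4 applies to randomized mechanisms, and builds on Rochet's convexity characterization [12]. Proposition 1 follows the communication approach of Nisan and Segal [13].

## 7 Conclusion

Separate continuation values determine when to sell a conversation up to a factor of about $\ln n$. Scalar bids preserve the logarithmic guarantee, while fully private rewards raise the ratio to $n$ in long conversations. Our results assume exact values. We leave open whether joint simulation can overcome Theorem 4 efficiently, and whether per-click bids require the factor two.

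## References

1. H. Liu, B. Zhang, C. Yu, Y. Ye, Q. Qi. Token-level advertising. arXiv:2608.27382, 2026.
2. P. Dütting, V. Mirrokni, R. Paes Leme, H. Xu, S. Zuo. Mechanism design for large language models. *WWW*, 2024.
3. E. Soumalias, M. Curry, S. Seuken. Truthful aggregation of LLMs with an application to online advertising. arXiv:2405.05905, 2024.
4. M. Banchio, A. Mehta, A. Perlroth. Ads in conversations. arXiv:2403.11022, 2024.
5. D. Bergemann, J. Välimäki. The dynamic pivot mechanism. *Econometrica*, 2010.
6. R. El-Yaniv, A. Fiat, R. Karp, G. Turpin. Optimal search and one-way trading online algorithms. *Algorithmica*, 2001.
7. C. Baum, V. Veeravalli. A sequential procedure for multihypothesis testing. *IEEE Trans. Inf. Theory*, 1994.
8. R. Myerson. Optimal auction design. *Math. Oper. Res.*, 1981.
9. M. Babaioff, R. Kleinberg, A. Slivkins. Truthful mechanisms with implicit payment computation. *JACM*, 2015.
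10. J. Liu, Z. Liang, Z. Zhang, L. He, F. Qian. Truthful by omission: Click thinning for LLM-native advertising. arXiv:2610.30999, 2026.
11. M. Babaioff, Y. Sharma, A. Slivkins. Characterizing truthful multi-armed bandit mechanisms. *SIAM J. Comput.*, 2014.
12. J.-C. Rochet. A necessary and sufficient condition for rationalizability in a quasi-linear context. *J. Math. Econ.*, 1987.
13. N. Nisan, I. Segal. The communication requirements of efficient allocations and supporting prices. *J. Econ. Theory*, 2006.
14. A. Razborov. On the distributional complexity of disjointness. *Theoret. Comput. Sci.*, 1992.

## A Proofs

**Lemma 1 (Ledger).** *$V_i(s)$ is the largest continuation welfare with winner $i$, and $\pi_i^*$ attains it. Under $P_0$, $V_i(s_t)$ is a nonnegative supermartingale. A lottery over policies has welfare at least the average of their welfares.*

*Proof.* The first claim follows by backward induction. At user states, take expectations. At platform states, use

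$$
\mathbb E_{a\sim\pi}V_i([s,a])-\beta\,\mathrm{KL}(\pi\|\pi_{\rm ref})=V_i(s)-\beta\,\mathrm{KL}(\pi\|\pi_i^*).
$$

Taking $\pi=\pi_{\rm ref}$ gives the supermartingale inequality, and nonnegativity follows from $r_i\ge0$. The last claim is convexity of KL. ∎

**Lemma 2 (Utility increments).** *Let $U_i(r)$ be the expected utility of advertiser $i$ in a mechanism that is truthful for all nonnegative rewards.*

*(a) As a function of $r_i$, $U_i$ is convex with subgradient $\alpha_i(r)$. It is nondecreasing and $1$-Lipschitz in the sup norm.*

*(b) Suppose the mechanism is marginal, and $r'$ differs from $r$ only in $i$'s rewards outside the subtree at $u$. Obtain $\bar r,\bar r'$ by applying the same relabelings below $u$ to both profiles. Then $U_i(r')-U_i(r)=U_i(\bar r')-U_i(\bar r)$.*

*Proof.* Truthfulness says that $U_i(r_i',r_{-i})\ge U_i(r)+\alpha_i(r)\cdot(r_i'-r_i)$. Since $\alpha_i\ge0$ and $\sum_\ell\alpha_{i\ell}\le1$, this gives (a). Integrating the subgradient along a segment gives

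$$
U_i(r')-U_i(r)=\int_0^1\alpha_i\big(r+z(r'-r)\big)\cdot(r_i'-r_i)\,dz.
$$

In (b), the integrand involves only leaves outside the subtree, so the relabelings do not change it. ∎

### Proof of Theorem 1

By (1), for $z\in[1/n,1]$,

$$
\mathbb E\big[\theta\,\mathbf 1\{\theta\le z\}\big]=\frac{1/n+(z-1/n)}{1+\ln n}=\frac z{1+\ln n}. \tag{2}
$$

Let $\tau$ attain $\mathrm{TS}$. We may assume it stops at or before a leaf. For fixed $\theta$, let $\tau_\theta$ be the closing time. Then

$$
\begin{aligned}
\mathbb E_0M(s_{\tau_\theta})
&\ge\theta\,\mathbb E_0\big[S(s_{\tau_\theta})\mathbf 1\{\tau_\theta\le\tau\}\big]\\
&\ge\theta\,\mathbb E_0\big[S(s_\tau)\mathbf 1\{\tau_\theta\le\tau\}\big]\\
&\ge\theta\,\mathbb E_0\big[S(s_\tau)\mathbf 1\{\theta\le\sigma(s_\tau)\}\big].
\end{aligned}
$$

The second line is optional stopping, since the event $\{\tau_\theta\le\tau\}$ is determined by time $\tau_\theta$. The third holds because $\sigma(s_\tau)\ge\theta$ implies $\tau_\theta\le\tau$.

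Average over $\theta$. By Lemma 1 and (2),

$$
\mathrm{SW}\ge\frac{\mathbb E_0[S(s_\tau)\sigma(s_\tau)]}{1+\ln n}=\frac{\mathrm{TS}}{1+\ln n}.\qquad∎
$$

### Proof of Theorem 2

The algorithm consults $V_j,C_j,D_j$ only at visited states and their children. A relabeling below an unvisited state preserves these values, so the algorithm is marginal.

**Higher bids close earlier.** Fix $\theta$ and the other effective bids. Let $\tau(b)$ be the closing time if the auction closes on $i$ with effective bid $b$, and $\infty$ otherwise. We claim that $\tau(b')\le\tau(b)$ on every organic path when $b'>b$.

Suppose $\tau(b)$ is finite. Raising the bid weakly raises $V_i$ everywhere. At time $\tau(b)$, advertiser $i$ therefore still leads with share at least $\theta$. If the auction now closed earlier on a rival, that rival would also lead with share at least $\theta$ at that earlier state under bid $b$. This contradicts the definition of $\tau(b)$ and proves the claim.

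**Clicks are monotone.** By Lemma 1, $V_i(s;b)$ is a maximum of affine functions of $b$, and the maximizing one has slope $C_i(s;b)$. Hence $C_i$, and therefore $D_i$, is nondecreasing in $b$. For fixed $b$, the Snell envelope $D_i$ is a nonnegative $P_0$-supermartingale.

Let $F(s;b)$ be the expected clicks delivered by step 3. For offsets, $F\equiv1$. Otherwise,

$$
F=\tfrac12C_i+\tfrac12(D_i-C_i)=\tfrac12D_i.
$$

In both cases, monotonicity in $b$ and optional stopping give

$$
\mathbb E_0F(s_{\tau(b)};b)\le\mathbb E_0F(s_{\tau(b)};b')\le\mathbb E_0F(s_{\tau(b')};b').
$$

Average over $\theta$ and the others' resampling. The expected clicks $A(b)$ at effective bid $b$ are then nondecreasing. So are the expected clicks at submitted bid $b$,

$$
Q(b)=(1-\mu)A(b)+\mu\int_0^1A(zb)\,dz.
$$

**Payments.** The charge $r_i^0$ cancels the public part of the reward. Relative to paying $b$ per click, the expected rebate is

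$$
\mu b\int_0^1A(zb)\Big(\frac{1-\mu}\mu-\ln z\Big)dz
=\int_0^bA(v)\Big(1-\mu+\mu\ln\frac bv\Big)dv
=\int_0^bQ(v)\,dv,
$$

where the last equality is Fubini's theorem. Type $b$ bidding $b'$ thus has utility $(b-b')Q(b')+\int_0^{b'}Q$. Since $Q$ is nondecreasing, this is maximized at $b'=b$.

The expected payment is at least $bQ(b)-\int_0^bQ\ge0$. Realized utility is nonnegative because $p_i\le b_i$.

**Welfare.** Draw all coins in advance. Given the coins, the algorithm sells at a stopping time, so its welfare at the effective bids is nonnegative. Its welfare at the true bids is at least as large.

With probability at least $1-\eta$, no bid is resampled. Step 3 then earns at least $M(s)/2$ in expectation, or $M(s)$ for offsets. The bound on $\mathbb E_0M(s_{\tau_\theta})$ in the proof of Theorem 1 completes the argument. ∎

### Pitch trees

Theorems 3 and 4 use the following conversation. In each of $K$ stages, the user gives one of $N$ equally likely replies. The platform then either *pitches*, which ends the conversation, or *continues*. The organic policy pitches with probability $\varepsilon$. Continuing after stage $K$ ends the conversation with zero rewards.

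Write $\ell(u,w)$ for the pitch leaf following reply $w$ at user state $u$. Just after this reply,

$$
V_i\ge r_i(\ell(u,w))-\beta\ln(1/\varepsilon). \tag{3}
$$

If $\ell_1,\dots,\ell_K$ are the pitch leaves along one reply sequence, then every mechanism satisfies

$$
\sum_{t=1}^KN^t\sum_i\alpha_{i\ell_t}\le1. \tag{4}
$$

Indeed, the left side is the probability of a pitch with a winner when the user follows that sequence.

### Proof of Theorem 3

Take $N=n$, $K\le H$, and numbers $0<a_1<\dots<a_K$ with $\sum_ka_k\le2n$. Let $T$ be large. For $J\le K$, define a profile $r^J$ in which advertiser $i$ receives $Ta_k$ from a stage-$k$ pitch in these cases:

- $k\le J$ and the $k$-th reply is $i$;
- $k>J$ and the $k$-th reply is $1$.

All other rewards are zero. Selling after reply $J$ and using (3) gives

$$
\mathrm{TS}(r^J)\ge(1-\varepsilon)^K\big(Ta_J-\beta\ln(1/\varepsilon)\big).
$$

Let $f_k$ be the probability of a stage-$k$ pitch with a winner under $r^K$, so that $\sum_kf_k\le1$. For $J<K$, the profile $r^J$ arises from $r^K$ by relabelings below the user states of stage $J+1$: for advertiser $i$, exchange replies $i$ and $1$ throughout. By marginality, the pitch probability under $r^J$ is also $f_k$ for $k\le J$.

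A later stage $k$ pays a reward with probability at most $1/n$. Dropping the KL cost,

$$
\mathrm{SW}(r^J)\le T\Big(\sum_{k\le J}f_ka_k+2\Big).
$$

Set $\lambda_J=1/a_J-1/a_{J+1}$, with $1/a_{K+1}=0$. Since $\sum_{J\ge k}\lambda_J=1/a_k$, we obtain $\sum_J\lambda_J\mathrm{SW}(r^J)\le T(1+2/a_1)$. Apply competitiveness, let $T\to\infty$, and then let $\varepsilon\to0$:

$$
\gamma\ge\frac{1+\sum_{k<K}(1-a_k/a_{k+1})}{1+2/a_1}.
$$

With $K=\min\{H,\lfloor\log_2n\rfloor\}$ and $a_k=n2^{k-K}$, this is at least $(K+1)/4$.

For the second bound, take $n\ge3$, $K=\lceil\sqrt{n/\ln n}\rceil$ and $a_k=n/(K+1-k)^2$. The numerator is $\sum_{j\le K}(2/j-1/j^2)\ge2\ln K-2$, and the denominator is $1+O(1/\ln n)$.

Finally, these profiles arise from offsets with $r_i^0=r_i^J$ and $b_i=0$. They arise from per-click bids with $c_i=r_i^J/(2nT)$ and $b_i=2nT$. ∎

### Proof of Theorem 4

**The instance.** Take a pitch tree with $K=H$. For every advertiser $i$ and user state $u$, independently draw a uniform reply $w_{iu}$ and a uniform number $y_{iu}\in[T,T+1]$. Set $r_i(\ell(u,w_{iu}))=y_{iu}$, and let all other rewards be zero. Selling at the first reply that matches some $w_{iu}$ gives, by (3),

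$$
\mathbb E\,\mathrm{TS}\ge(1-\varepsilon)^H\big(1-(1-1/N)^{nH}\big)\big(T-\beta\ln(1/\varepsilon)\big). \tag{5}
$$

**A budget for each advertiser.** Fix $X>0$. For a stage-$t$ pitch leaf $\ell$, let $\ell_1,\dots,\ell_t=\ell$ be the pitch leaves along its reply sequence. With $e_\ell$ denoting the indicator of $\ell$, define

$$
R_\ell=X\sum_{k\le t}N^ke_{\ell_k},\qquad R_\ell^-=R_\ell-XN^te_\ell,
$$

$$
G_i(\ell)=\frac{U_i(R_\ell,r_{-i})-U_i(R_\ell^-,r_{-i})}{X}.
$$

The function $G_i$ does not depend on $r_i$. Along a full reply sequence, its values telescope. Lemma 2(a) and (4) give

$$
\sum_{t=1}^HG_i(\ell_t)=\frac{U_i(R_{\ell_H},r_{-i})-U_i(0,r_{-i})}X
\le\sum_{t=1}^HN^t\alpha_{i\ell_t}(R_{\ell_H},r_{-i})\le1. \tag{6}
$$

**Aligning the rivals.** Fix a stage-$t$ user state $u$. Obtain $\bar r^u$ by exchanging, for every advertiser $j$, the subtrees following replies $w_{ju}$ and $1$ at $u$. We claim that for $\ell=\ell(u,w_{iu})$, almost surely,

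$$
\alpha_{i\ell}(r)\le\alpha_{i,\ell(u,1)}(\bar r^u)+N^{-t}G_i(\ell)+\frac{2(T+1)}X. \tag{7}
$$

Let $r_i^y$ be $r_i$ with its reward at $\ell$ replaced by $y$. Let $\tilde r_i^y$ agree with $r_i^y$ below $u$ and with $R_\ell^-$ elsewhere. Set

$$
\varphi(y)=U_i(r_i^y,r_{-i}),\qquad\psi(y)=U_i(\tilde r_i^y,r_{-i}).
$$

Define $\bar\varphi,\bar\psi$ in the same way, after applying the exchanges to these profiles. All four functions are convex and nondecreasing, and Lemma 2(b) gives $\varphi=\bar\varphi+\psi-\bar\psi$. Taking right derivatives at $y=y_{iu}$,

$$
\alpha_{i\ell}(r)\le\varphi'_+(y)\le\bar\varphi'_+(y)+\psi'_+(y).
$$

The function $\bar\varphi$ does not depend on $y_{iu}$ and has at most countably many kinks. It is therefore almost surely differentiable at $y_{iu}$, with derivative $\alpha_{i,\ell(u,1)}(\bar r^u)$.

Since $R_\ell^-$ vanishes below $u$, the types $\tilde r_i^y$ and $\tilde r_i^{\,y+XN^t}$ lie within $T+1$ of $R_\ell^-$ and $R_\ell$ respectively, in the sup norm. Convexity and the Lipschitz bound give

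$$
\psi'_+(y)\le\frac{\psi(y+XN^t)-\psi(y)}{XN^t}\le N^{-t}G_i(\ell)+\frac{2(T+1)}X.
$$

This proves (7).

**Summation.** Sum (7) over $i$ and $u$, and take expectations.

By (4), the first terms at a stage-$t$ state $u$ sum to at most $N^{-t}$. There are $N^{t-1}$ such states, so the total over all stages is at most $H/N$.

Each $w_{iu}$ is uniform and independent of $G_i$. The second terms for advertiser $i$ therefore total

$$
\frac1N\,\mathbb E\sum_{t=1}^H\ \sum_{\ell\text{ at stage }t}N^{-t}G_i(\ell)\le\frac1N,
$$

by averaging (6) over a uniform reply sequence.

The third terms vanish as $X\to\infty$, because the tree is fixed and finite. Hence $\mathbb E\,\mathrm{SW}\le(T+1)(H+n)/N$. Compare with (5), and let $T\to\infty$, $\varepsilon\to0$ and $N\to\infty$, in that order. This gives $\gamma\ge nH/(n+H)$.

**Upper bound.** Let $\tau_t$ be the first time at which $t$ replies have been received, with $\tau_0=0$. For a publicly chosen $t$, generate organically until $\tau_t$, then run a second-price auction on the values $V_i(s_{\tau_t})$. The winner's reports determine the remaining policy $\hat\pi$, and it also pays $\beta\ln(\hat\pi/\pi_{\rm ref})$ for each generated token.

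By Lemma 1, truthful continuation is optimal from every state, and winning is worth $V_i(s_{\tau_t})$. This mechanism is therefore Markov DSIC and individually rational. It is also marginal.

Choosing $t=0$ earns $M(q)\ge S(q)/n\ge\mathrm{TS}/n$.

Alternatively, choose $t$ uniformly from $\{0,\dots,H\}$. Let $W=\beta\ln\sum_ie^{V_i/\beta}$, so that $M\le W\le M+\beta\ln n$. Between replies, $e^{W/\beta}$ is a $P_0$-martingale, so $W$ is a nonnegative supermartingale there. Thus, for every stopping time $\tau$,

$$
\mathbb E_0\big[M(s_\tau)\mathbf 1\{\tau_t\le\tau<\tau_{t+1}\}\big]
\le\mathbb E_0W(s_{\tau_t})\le\mathbb E_0M(s_{\tau_t})+\beta\ln n.
$$

Summing over $t$ gives $\mathrm{SW}\ge\mathrm{TS}/(H+1)-\beta\ln n$. This mechanism also supplies the $O(H)$ bounds for scalar bids in the table. ∎

### Proof of Proposition 1

We use the following theorem [14]. Suppose two parties hold $A_1,A_2\subseteq[N]$ with $|A_1\cap A_2|\le1$. Deciding whether the sets intersect, with error at most $1/3$, requires $\Omega(N)$ bits.

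Let $N=\lfloor e^{1/(8\beta)}\rfloor$. The platform writes a response $a\in\{0,\dots,N\}$, which can be spelled with $O(1/\beta)$ tokens. Each $a\ge1$ has organic probability $e^{-3/(4\beta)}$, and response $0$ has the rest. The user then names $j\in\{1,2\}$ uniformly. Advertiser $i$ has reward $1$ if $j=i$ and $a\in A_i$, and reward $0$ otherwise.

Suppose $A_1\cap A_2=\{a^*\}$. Always writing $a^*$ shows that $\mathrm{OPT}\ge1/4$. For any response law $x$, the variational identity in Lemma 1 gives

$$
\begin{aligned}
\mathrm{SW}&\le\tfrac12x(a^*)+\Big(\tfrac12x([N])-\beta\,\mathrm{KL}(x\|P_0)\Big)\\
&\le\tfrac12x(a^*)+\beta\ln\big(1+Ne^{-1/(4\beta)}\big)\le\tfrac12x(a^*)+\frac1N.
\end{aligned}
$$

If $\gamma>N/8$, the proposition is immediate. Otherwise, $\mathrm{SW}\ge1/(4\gamma)$ forces $x(a^*)\ge1/(4\gamma)$.

The two parties simulate the protocol $\lceil8\gamma\rceil$ times and test each response for membership in both sets. They find $a^*$ with probability at least $1-e^{-2}$, and never report a false intersection. This uses $O(\gamma(m+1/\beta))$ bits, which must be $\Omega(N)$. ∎
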